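# Near-Minimum Counterfactuals at Almost Every Node of Every Graph: A Pilot-and-Greedy Scheme for Trained GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation of a graph neural network (GNN) is a small set of feature or edge edits that changes a prediction. Finding a smallest one is NP-hard. Existing guarantees assume that the network responds to edits almost additively or submodularly, or that it propagates linearly. We give an approximation scheme that needs none of these assumptions.

Consider any graph on $n$ nodes and any trained GCN or mean-aggregation network of fixed depth and bounded weight norms. At all but an arbitrarily small fraction of the nodes $v$, we find $k$ edits whose predicted risk is within $\varepsilon$ of the optimum, in time $2^{O(1+k/d_v)}\,\mathrm{poly}(n)$, where $d_v$ is the degree. If edges are editable, each node must keep a constant fraction of its possible ties. The method tries interventions on a small random pilot group, extrapolates neighborhood means, and matches those means greedily. It also designs graph-level interventions under spillover. Under Gap-ETH the exponent $k/d_v$ is optimal, so polynomial time is achievable up to budget $O(d_v\log n)$ and no further.

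**Keywords:** Graph Neural Networks, Counterfactual Explanations, Intervention Design, Approximation Schemes.

## 1 Introduction

A model that predicts who is at risk in a social network is most useful when it also suggests what to change. Counterfactual explanations supply such suggestions, which a domain specialist can then test. Tian and Srivastava [1] ask whether a simple method can produce good ones. Their G2I framework edits the graph greedily and reports the result through conditions on neighborhood means.

Three obstacles stand between this proposal and a guarantee for trained networks.

1. The bound in [1] assumes approximate additivity on all sets of edits, and it decays exponentially with their number.
2. Plain greedy search can fail with a single ReLU. Suppose a node of degree at least two has risk $1-2\,\mathrm{ReLU}(\bar y-\frac12)$, where $\bar y$ is its fraction of treated neighbors. No single treatment helps, although treating every neighbor removes the risk.
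3. The general problem is NP-hard [5], and exhaustive search over $k$ edits takes time $n^{\Theta(k)}$.

We show that a random pilot followed by a greedy search overcomes all three obstacles at almost every node. Our contributions are as follows.

**Near-minimality for trained networks.** At all but an $\eta$ fraction of the nodes of any graph, we find a counterfactual no larger than the smallest one that flips the prediction with margin $\varepsilon$ (Theorem 3.4 and Corollary 3.5). The weights are arbitrary subject to a norm bound. The exponent in the running time does not depend on the width.

**Degree makes the search easier.** The exponential part of the running time is $2^{O(k/d_v)}$. No density assumption is needed, because a form of the friendship paradox makes almost every node see neighborhoods that are large on the scale of its own degree.

**Graph-level design.** The same algorithm chooses one set of edits for a whole group and accounts for all spillover (Corollary 3.6).

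**Matching lower bounds.** The exponent is optimal under Gap-ETH. Unless NP has randomized polynomial-time algorithms, neither the exceptional nodes nor the condition on retained ties can be dropped (Theorem 4.1).

## 2 Background and Related Work

**GNN Explanation Methods.** CF-GNNExplainer [2] and CF$^2$ [3] optimize continuous masks and give no bound relative to the optimum. G2I [1] and ATEX-CF [4] reason under additivity or submodularity assumptions. Deciding whether a GNN counterfactual with at most $k$ edits exists is NP-hard [5]; see [6] for other models. We know of no earlier approximation scheme for counterfactuals of multilayer nonlinear GNNs on general graphs.

**Attacks and Certificates.** The same optimization problem underlies adversarial robustness. Nettack [7] searches greedily on a linearized surrogate, with a budget of about $d_v$ edits. That budget lies inside our polynomial range. Convex relaxations [8] give one-sided certificates. Exact certificates under per-node budgets are known when the prediction is linear in a PageRank vector [9].

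**Exhaustive Sampling.** Guessing an optimal solution on a random sample is the classical route to approximation schemes for dense constraint problems [10–12]. Mathieu and Schudy [13] complete the sample greedily. Trade-offs between density and exponential time, with lower bounds, appear in [14, 15]. Our pilot and our lower-bound construction borrow these ideas. The link between GNN influence and random walks is due to Xu et al. [16], and the friendship paradox to Feld [17]. Our contribution is to apply sampling at almost every node of an arbitrary sparse graph, through nested nonlinear layers and edits to the graph itself.

## 3 Method and Approximation Guarantees

### 3.1 Predictive Backbone

**Edits.** Let $H=(V,E)$ be an undirected graph on $n$ nodes. Its edges are the *possible ties*: those that exist and those that may be created. If no tie may be created, $H$ is the input graph. Loops are allowed and are always present. Write $\mathcal N(u)$ for the neighbors of $u$ in $H$, and $d_u=|\mathcal N(u)|\ge1$.

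We are given a set $\mathcal E$ of edits. An *edge edit* switches one non-loop tie between present and absent, and each tie has at most one such edit. Each node has at most $p$ *feature edits*. Immutable attributes have none.

For $S\subseteq\mathcal E$, let $S_u$ be its feature edits at $u$. They determine a feature vector $x_u(S_u)$ of norm at most 1 in an arbitrary way. Let $z_{uw}(S)\in\{0,1\}$ indicate whether the tie $uw$ is present after the edits. All norms are Euclidean.

**Normal form.** A network in *normal form* computes, for $t=1,\dots,L$,
$$
h_u^0=\phi_u^0(S_u),\qquad
m_u^t=\frac1{d_u}\sum_{w\in\mathcal N(u)}z_{uw}(S)\,h_w^{t-1},\qquad
h_u^t=\phi_u^t(h_u^{t-1},m_u^t).
$$
The maps $\phi_u^t$ may depend on the node. They take values in a unit ball of any dimension, $h_u^L$ is a scalar, and
$$
\|\phi_u^t(h,m)-\phi_u^t(h',m')\|\le\tfrac{\lambda_t}2\big(\|h-h'\|+\|m-m'\|\big),\qquad\lambda_t\ge1 .
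$$
A map defined only on the unit ball is extended by first projecting its arguments. Put $\Lambda=\prod_t\lambda_t$. We assume real arithmetic and polynomial-time evaluation of the maps. Section 3.4 reduces standard architectures to this form.

Given a probability distribution $\mu$ on the nodes, we minimize
$$
F(S)=\sum_u\mu(u)\,h_u^L(S)\qquad\text{subject to }|S|\le k,
$$
where $1\le k\le|\mathcal E|$. For a node-level explanation, $\mu$ is the point mass $\mathbf 1_v$.

**Walk weights.** Let $P$ be the transition matrix of the simple random walk on $H$, and let $Q=(I+P)/2$. Define
$$
\pi_j=\mu Q^j,\qquad\omega=\sum_{j=0}^{L-1}\pi_j,\qquad
\frac1{D}=\frac1L\sum_u\frac{\omega(u)}{d_u}.
$$
The *effective degree* $D=D(\mu)\in[1,n]$ is the harmonic mean of the degrees met by a short lazy walk started from $\mu$.

The *influence* of a feature edit at $u$ is $\pi_L(u)$. The influence of an edge edit $uw$ is $\omega(u)/d_u+\omega(w)/d_w$. Write $I(S)$ for the total influence of $S$. Then $I(\mathcal E)\le p+L$.

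**Lemma 3.1.**

(a) If nonnegative vectors satisfy $e^t\le\lambda_t(Qe^{t-1}+a^t)$ entrywise for $t=1,\dots,L$, then
$$
\mu e^L\le\Lambda\Big(\pi_Le^0+\sum_{t=1}^L\pi_{L-t}a^t\Big).
$$

(b) For all $S,S'\subseteq\mathcal E$, we have $|F(S)-F(S')|\le2\Lambda\,I(S\triangle S')$.

*Proof.* For (a), unroll the recursion and use $\lambda_t\ge1$.

For (b), let $e_u^t=\|h_u^t(S)-h_u^t(S')\|$, and let $n_u$ count the edge edits of $S\triangle S'$ at $u$. Then
$$
\|m_u^t(S)-m_u^t(S')\|\le(Pe^{t-1})_u+n_u/d_u,
$$
so (a) applies with $a_u^t=n_u/d_u$. Finally, $e_u^0\le2$, and $e_u^0=0$ when $S_u=S'_u$. ∎

### 3.2 Generating Counterfactuals

Fix $\varepsilon\in(0,1]$ and set
$$
\Gamma=p+2L,\qquad\delta=\frac{\varepsilon}{20\Gamma\Lambda},\qquad
T=\frac{2\Gamma^2}{\delta^5},\qquad q=\frac{16L}{\delta^3D}.
$$

**Shortlist and blocks.** Let
$$
R=\{u:\omega(u)/d_u\ge\delta/(2k)\}.
$$
The *shortlist* $\mathcal E^*$ contains the edge edits with an endpoint in $R$ and the feature edits of influence at least $\delta/k$. Shortlisted feature edits at nodes of $R$ are called *pinned*. The other shortlisted edits are partitioned into *blocks*:

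- For each $w\notin R$, all shortlisted edits at $w$, of both kinds, form one block, if there are any.
- Each edge edit with both endpoints in $R$ is a block by itself.

**Freezing the neighborhood means.** Given target vectors $\tau_u^t$, define the *frozen network*
$$
\hat h_u^0=\phi_u^0(S_u),\qquad
\hat h_u^t=\phi_u^t(\hat h_u^{t-1},\tau_u^t),\qquad
\hat F(S)=\sum_u\mu(u)\,\hat h_u^L .
$$
Here $\hat h_u^t$ depends on $S$ only through $S_u$. The means that these embeddings would produce are
$$
\hat m_u^t(S)=\frac1{d_u}\sum_{w\in\mathcal N(u)}\tilde z_{uw}\,\hat h_w^{t-1},\qquad
\tilde z_{uw}=\begin{cases}z_{uw}(S),&u\in R,\\ z_{uw}(\emptyset),&u\notin R.\end{cases}
$$
The function $\hat m^t$ involves only the targets of layers before $t$.

Given also a target size $k'$, the *residual* $r(S)$ is the vector with components
$$
\sqrt{\pi_{L-t}(u)}\,\big(\hat m_u^t(S)-\tau_u^t\big)\quad\text{for all }t,u,
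\qquad\text{and}\qquad\frac{|S|-k'}{k}.
$$
The greedy search minimizes
$$
\Psi(S)=\hat F(S)+\delta^{-2}\|r(S)\|^2 .
$$

**Algorithm 1: Pilot-and-Greedy**

1. If $\min(k,D)<T$ or $\mathcal E^*=\emptyset$, return the best subset of $\mathcal E^*$ of size at most $k$.
2. For each layer $t$, independently, form a *pilot* $\mathcal P_t\subseteq\mathcal E^*$ by including each block independently with probability $q$. If $\sum_t|\mathcal P_t|>4Lq|\mathcal E^*|$, return $\emptyset$.
3. For every set $S_0$ of pinned edits, all choices of $Y_t\subseteq\mathcal P_t$, and every $k'\in\{0,\dots,k\}$:
   - **Extrapolate.** For $t=1,\dots,L$ in turn, set
   $$
   \tau_u^t=\hat m_u^t(S_0)+\tfrac1q\big(\hat m_u^t(S_0\cup Y_t)-\hat m_u^t(S_0)\big).
   $$
   - **Match greedily.** Start from $S=S_0$. While changing $S$ within one block can lower $\Psi$ by more than $\delta/|\mathcal E^*|$, make the best such change.
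4. Among $\emptyset$ and the resulting sets of size at most $k$, return one with the smallest $F$.

Step 2 is reached only when $D\ge T$, and then $q\le1$.

### 3.3 Approximation Guarantees

**Theorem 3.2.** For every graph, every network in normal form and every $\mu$, Algorithm 1 returns a set $S$ with $|S|\le k$. With probability at least $1/2$,
$$
F(S)\le\min_{|S^\circ|\le k}F(S^\circ)+\varepsilon .
$$
Its running time is $2^{C(1+k/D)}\,\mathrm{poly}(n)$, where $C=O(\Gamma^9\Lambda^6\varepsilon^{-6})$ and the degree of the polynomial does not depend on $L,p,\Lambda,\varepsilon$.

Repeating the algorithm and keeping the best result makes the failure probability exponentially small.

*Proof.* Let $S^\circ$ be optimal.

**Step 1: the shortlist is small and sufficient.** Since $\sum_u\omega(u)=L$ and $\sum_u\omega(u)/d_u=L/D$, the definition of $R$ gives
$$
|R|\le\frac{2Lk}{\delta D},\qquad\sum_{u\in R}d_u\le\frac{2Lk}\delta .
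$$
At most $k/\delta$ nodes have $\pi_L(u)\ge\delta/k$. Hence $|\mathcal E^*|\le\Gamma k/\delta$. Each block has at most $p+|R|$ edits.

An edit outside the shortlist has influence below $\delta/k$. By Lemma 3.1(b), replacing $S^\circ$ with $S^\circ\cap\mathcal E^*$ increases $F$ by at most $2\Lambda\delta$. This proves the guarantee when the algorithm stops at its first step. Assume from now on that $k,D\ge T$.

We also need some slack in the budget. If $s=|S^\circ\cap\mathcal E^*|$ exceeds $(1-2\delta)k$, remove the least influential edits until $\lfloor(1-2\delta)k\rfloor$ remain. This removes at most $2\delta k+1\le6\delta s$ edits, whose total influence is at most $6\delta\Gamma$. In either case we obtain $S^*\subseteq\mathcal E^*$ with
$$
|S^*|\le(1-2\delta)k,\qquad F(S^*)\le F(S^\circ)+(2+12\Gamma)\Lambda\delta. \tag{1}
$$

**Step 2: the frozen network is additive.** Fix the targets and the pinned edits. Consider the term $\tilde z_{uw}\hat h_w^{t-1}$ of $\hat m_u^t$.

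- If $w\notin R$, it depends only on the block of $w$.
- If $w\in R$ and $u\notin R$, it is constant.
- If $u,w\in R$, it depends only on the singleton block of the edge edit $uw$, if that edit exists.

So $\hat m_u^t$ is a constant plus a sum of functions of single blocks. At most $d_u$ blocks affect it, and each affects only one term. Changing one block therefore moves it by at most $2/d_u$.

The functions $\hat F$ and $|S|$ are also additive over blocks. Hence so is $r$.

**Step 3: a small residual makes the frozen network accurate.** We claim that for all targets and all $S\subseteq\mathcal E^*$ with $|S|\le k$,
$$
|F(S)-\hat F(S)|\le\Lambda\big(\sqrt L\,\|r(S)\|+\delta\big). \tag{2}
$$
Let $e_u^t=\|h_u^t(S)-\hat h_u^t(S)\|$, so that $e^0=0$. Let $n_u$ count the edge edits of $S$ at $u$. Then
$$
\|m_u^t-\tau_u^t\|\le(Pe^{t-1})_u+a_u^t,\qquad
a_u^t=\|\hat m_u^t-\tau_u^t\|+\mathbf 1[u\notin R]\,\frac{n_u}{d_u}.
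$$
Apply Lemma 3.1(a). The weights $\pi_{L-t}(u)$ sum to $L$, so by Cauchy–Schwarz the first parts of the $a_u^t$ contribute at most $\sqrt L\,\|r(S)\|$. The second parts contribute
$$
\sum_{u\notin R}\frac{\omega(u)\,n_u}{d_u}\le\frac\delta{2k}\cdot2k=\delta .
$$
This proves (2).

**Step 4: one guess gives good targets.** Consider the iteration in which $S_0$ is the pinned part of $S^*$, $Y_t=S^*\cap\mathcal P_t$, and $k'=|S^*|$.

Condition on $\mathcal P_1,\dots,\mathcal P_{t-1}$. This fixes the function $\hat m^t$, and $\mathcal P_t$ is independent of it. By Step 2, $\tau_u^t$ is an unbiased estimate of $\hat m_u^t(S^*)$, with mean squared error at most
$$
\frac1q\cdot d_u\Big(\frac2{d_u}\Big)^2=\frac4{qd_u}.
$$
The size component of $r(S^*)$ is zero. Therefore
$$
\mathbb E\|r(S^*)\|^2\le\frac{4L}{qD}=\frac{\delta^3}4 .
$$
Also $\mathbb E\sum_t|\mathcal P_t|\le Lq|\mathcal E^*|$. By Markov's inequality, with probability at least $1/2$ the pilots are accepted and
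$$
\|r(S^*)\|^2\le\delta^3. \tag{3}
$$
Assume that this happens.

**Step 5: the greedy search is almost as good as $S^*$.** Let $S$ be the set at which the search stops in this iteration. For a block $b$, let $S^b$ agree with $S^*$ on $b$ and with $S$ elsewhere. Put $\Delta_b=r(S^b)-r(S)$. By additivity,
$$
\sum_b\Delta_b=r(S^*)-r(S),\qquad
\sum_b\big(\hat F(S^b)-\hat F(S)\big)=\hat F(S^*)-\hat F(S).
$$
Steps 1 and 2 give
$$
\sum_b\|\Delta_b\|^2\le\frac{4L}D+\frac{(p+|R|)\,|\mathcal E^*|}{k^2}
\le\frac{2\Gamma^2}{\delta^2\min(k,D)}\le\delta^3 .
$$
The stopping rule says that $\Psi(S^b)-\Psi(S)\ge-\delta/|\mathcal E^*|$ for each $b$. Sum over the blocks and use $2\langle x,y-x\rangle\le\|y\|^2-\|x\|^2$:
$$
\begin{aligned}
-\delta&\le\hat F(S^*)-\hat F(S)+\delta^{-2}\Big(2\langle r(S),\,r(S^*)-r(S)\rangle+\sum_b\|\Delta_b\|^2\Big)\\
&\le\Psi(S^*)-\Psi(S)+\delta .
\end{aligned}
$$
With (3), this gives $\Psi(S)\le\hat F(S^*)+3\delta$. Since $|\hat F|\le1$, we conclude that
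$$
\hat F(S)\le\hat F(S^*)+3\delta,\qquad\|r(S)\|\le2\delta. \tag{4}
$$

**Step 6: the guarantee.** The size component of (4) gives $|S|\le k'+2\delta k\le k$. So (2) applies to both $S$ and $S^*$. Combining (1)–(4),
$$
F(S)\le F(S^\circ)+\Lambda\delta\big(12\Gamma+3\sqrt L+7\big)\le F(S^\circ)+\varepsilon .
$$

**Step 7: the running time.** If $\min(k,D)<T$, then $k\le T(1+k/D)$. The exhaustive search then examines at most $2^{\Gamma k/\delta}\le2^{2\Gamma^3\delta^{-6}(1+k/D)}$ sets.

Otherwise the number of iterations is at most
$$
(k+1)\,2^{\,p|R|+4Lq|\mathcal E^*|}=(k+1)\,2^{O(\Gamma^3\delta^{-4}k/D)} .
$$
Each greedy step tries at most $2^{p+|R|}$ settings per block. We have $\Psi\ge-1$. Since $1/q\le n$, the initial value of $\Psi$ is polynomial in $n$, $\Gamma$ and $1/\delta$, and so is the number of greedy steps. Substituting the value of $\delta$ gives the stated $C$. ∎

### 3.4 Node-level Counterfactuals

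The effective degree at a node can be much smaller than its degree. The next identity shows that this is rare in every graph. Put
$$
\kappa_j(v)=\sum_uQ^j(v,u)\,\frac{d_v}{d_u}.
$$

**Lemma 3.3 (friendship identity).** For every graph and every $j\ge0$, we have $\frac1n\sum_v\kappa_j(v)=1$.

*Proof.* Reversibility gives $d_vQ^j(v,u)=d_uQ^j(u,v)$. Hence $\sum_v\kappa_j(v)=\sum_{u,v}Q^j(u,v)=n$. ∎

Call $v$ *$\eta$-typical* if
$$
\kappa(v):=\sum_{j=0}^{2L+1}\kappa_j(v)\le\frac{2L+2}\eta .
$$
By Markov's inequality, at least $(1-\eta)n$ nodes are $\eta$-typical. They can be identified in polynomial time, and they do not depend on the features or the weights.

Standard architectures renormalize after an edge edit. Let $d'_u=\sum_wz_{uw}(S)$ be the new degree, and let $\rho_u=d'_u/d_u$. A *standard network* with norm bound $\lambda\ge1$ starts from $h_u^0=x_u(S_u)$ and is one of the following.

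- **Mean aggregation**, as in GraphSAGE [19]:
$$
h_u^t=\varphi_t\Big(h_u^{t-1},\ \frac1{d'_u}\sum_wz_{uw}h_w^{t-1}\Big).
$$
Each $\varphi_t$ is $\lambda$-Lipschitz with values in the unit ball. The risk is $f_u=h_u^L\in[0,1]$.

- **GCN** [18], the backbone used in [1]:
$$
h_u^t=\sigma_t\Big(W_t\sum_w\frac{z_{uw}h_w^{t-1}}{\sqrt{d'_ud'_w}}+c_t\Big).
$$
Here $\|W_t\|_{\mathrm{op}},\|c_t\|\le\lambda$, and $\sigma_t$ is ReLU or the identity. The risk is $f_u=\psi(h_u^L)$ for a $\lambda$-Lipschitz map $\psi$ into $[0,1]$.

Call $S$ *$\beta$-admissible* if $\rho_u(S)\ge\beta$ for every $u$. If only features are editable and $H$ is the input graph, every set is 1-admissible.

**Theorem 3.4 (main theorem).** Fix $L,p,\lambda$ and $\varepsilon,\beta,\eta\in(0,1]$. There are a constant $C'$ and a randomized algorithm with the following property.

Take any graph, any standard network of any width, and any collection of edits for which $\emptyset$ is $\beta$-admissible. At every $\eta$-typical node $v$ and for every $k$, the algorithm runs in time
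$$
2^{C'(1+k/d_v)}\,\mathrm{poly}(n)
$$
and returns a $\beta/2$-admissible set $S$ with $|S|\le k$. With probability at least $1/2$,
$$
f_v(S)\le\min\{f_v(S^\circ):\ |S^\circ|\le k,\ S^\circ\text{ is }\beta\text{-admissible}\}+\varepsilon .
$$

*Proof.* Constants in this proof depend only on the fixed parameters.

**Step 1: reduction to normal form.** We build a normal-form network of depth $L'\le L+1$ and constant $\Lambda'$. Its output $\bar f_v$ at $v$ will satisfy
$$
|\bar f_v(S)-f_v(S)|\le\varepsilon/3\quad\text{for every }\beta/2\text{-admissible }S. \tag{5}
$$

Append a constant coordinate to every embedding before the last layer. The corresponding coordinate of $m_u^t$ reveals $\rho_u$. Dividing the other coordinates by $\bar\rho_u=\max(\rho_u,\beta/2)$ is Lipschitz on bounded inputs, and it recovers the true mean on $\beta/2$-admissible sets. After a constant rescaling and a projection onto the unit ball, this handles mean aggregation with no error.

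For a GCN, put $s_u=\sqrt{d_v/d'_u}$ and $g_u^t=s_uh_u^t$. Positive homogeneity of $\sigma_t$ gives
$$
g_u^0=s_ux_u,\qquad
g_u^t=\sigma_t\Big(W_t\,\frac1{d'_u}\sum_wz_{uw}g_w^{t-1}+s_uc_t\Big),\qquad
f_v=\psi\big(\sqrt{\rho_v}\,g_v^L\big).
$$
Define $\bar g$ by the same recursion with $\bar s_u=\min(B,s_u)$ in place of $s_u$, for a constant $B$ chosen below. Then $\|\bar g_u^t\|\le(t+1)\lambda^tB$.

For a $\beta/2$-admissible set, the transition matrix of the edited graph is at most $(4/\beta)Q$ entrywise. Also
$$
s_u-\bar s_u\le\frac{s_u^2}B\le\frac{2d_v}{\beta Bd_u}.
$$
Unrolling the two recursions gives
$$
\|g_v^L-\bar g_v^L\|\le\lambda^L\sum_{j=0}^L\Big(\frac4\beta\Big)^j\frac{2\kappa_j(v)}{\beta B}.
$$
Since $v$ is typical, a constant $B$ makes this at most $\varepsilon/(3\lambda)$.

The quantity $\min\big(B,\sqrt{d_v/(d_u\bar\rho_u)}\big)$ is $(B/\beta)$-Lipschitz in $\rho_u$, and it equals $\bar s_u$ on $\beta/2$-admissible sets. One initial layer can therefore read $\rho_u$ and compute $\bar g_u^0$. The next $L$ layers compute $\bar g^1,\dots,\bar g^L$, and the last of them outputs $\psi(\sqrt{\bar\rho_u}\,\bar g_u^L)$. Rescaling and projecting as before gives (5).

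**Step 2: a penalty for losing ties.** Let $\omega$ be the walk weight of this network for the point mass at $v$. Put $\nu=\omega Q/L'$, which is a probability distribution, and $A=4L'\Lambda'$. Let $\chi(\rho)$ equal 1 for $\rho\le\beta/2$, equal 0 for $\rho\ge\beta$, and be linear in between. Define
$$
\Phi(S)=\bar f_v(S)+A\sum_u\nu(u)\,\chi(\rho_u(S)).
$$

Take $\mu=(\mathbf 1_v+\nu)/2$. At each node $u$ with $\mu(u)>0$, replace the last-layer output by
$$
\frac{\mathbf 1[u=v]\,\bar f_v+A\,\nu(u)\,\chi(\rho_u)}{(2+2A)\,\mu(u)},
$$
and use 0 at the other nodes. This is a normal-form network with constant Lipschitz bounds, and its objective is $F=\Phi/(2+2A)$.

The distribution $\frac1{L'}\sum_{j<L'}\mu Q^j$ is a convex combination of the rows $Q^j(v,\cdot)$ with $j\le2L+1$. Hence $d_v/D(\mu)\le\kappa(v)$, which is bounded by a constant.

Apply Theorem 3.2 with accuracy $\varepsilon/(6+6A)$. Within the claimed time it returns $S'$ with $|S'|\le k$. With probability at least $1/2$, every $\beta$-admissible $S^\circ$ of size at most $k$ satisfies
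$$
\Phi(S')\le\Phi(S^\circ)+\varepsilon/3=\bar f_v(S^\circ)+\varepsilon/3 .
$$

**Step 3: repair.** Let $X=\{u:\rho_u(S')<\beta/2\}$. Obtain $S$ from $S'$ by cancelling all deletions at nodes of $X$. No degree decreases, and each node of $X$ regains all its original ties. So $S$ is $\beta/2$-admissible and $|S|\le k$.

In the network of Step 1, the cancelled edits have influence at most
$$
\omega(X)+(\omega P)(X)=2L'\nu(X).
$$
Lemma 3.1(b) gives $\bar f_v(S)\le\bar f_v(S')+A\nu(X)\le\Phi(S')$. Applying (5) to $S$ and to $S^\circ$ completes the proof. ∎

As in [1], a counterfactual is a set of edits that brings the risk to at most $1/2$.

**Corollary 3.5.** In the setting of Theorem 3.4, let $k^*$ be the smallest size of a $\beta$-admissible set with $f_v\le\frac12-\varepsilon$, and assume that one exists. With high probability, we can find a $\beta/2$-admissible counterfactual with at most $k^*$ edits in time $2^{C'(1+k^*/d_v)}\,\mathrm{poly}(n)$.

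*Proof.* Check $\emptyset$. Then run the algorithm $O(\log n)$ times for each of $k=1,2,\dots$, and stop at the first counterfactual. With high probability, one of the runs with $k=k^*$ succeeds if the search has not already stopped. ∎

### 3.5 Graph-level Intervention

Let $U$ be a group of at-risk nodes. We now choose one set of edits for the whole group. Every edit affects every prediction through the network, so spillover is included.

**Corollary 3.6.** Take a normal-form network with risks $h_u^L$, and fix $p,L,\Lambda,\varepsilon$. Let $\mathrm{OPT}_\varepsilon$ be the largest number of nodes of $U$ that at most $k$ edits can bring to risk at most $\frac12-\varepsilon$. With high probability, we can find at most $k$ edits that bring at least $\mathrm{OPT}_\varepsilon-\varepsilon|U|$ of them to risk at most $\frac12$. The running time is $2^{O(1+k/D)}\,\mathrm{poly}(n)$, where
$$
D\ge\frac{|U|}{\sum_{v\in V}1/d_v}.
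$$
In a $d$-regular graph, $D=d$ for every group.

*Proof.* Compose the last layer with the ramp that is 0 up to $\frac12-\varepsilon$ and 1 from $\frac12$ on. This multiplies $\Lambda$ by $1/\varepsilon$. Apply Theorem 3.2 with $\mu$ uniform on $U$. The fraction of $U$ left above risk $\frac12$ is at most
$$
F(S)\le1-\mathrm{OPT}_\varepsilon/|U|+\varepsilon .
$$
For the bound on $D$, the symmetry of $d_vQ^j(v,u)$ gives
$$
\sum_{v\in U}\sum_u\frac{Q^j(v,u)}{d_u}
\le\sum_{v,u}d_vQ^j(v,u)\,\frac{d_v^{-2}+d_u^{-2}}2=\sum_v\frac1{d_v}.
$$
The regular case follows from the definition of $D$. ∎

## 4 Lower Bounds

We use a gap version of 3SAT with $N$ variables and $M$ clauses. Each clause has three distinct variables, and each variable occurs in between 1 and $b_0$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates more than a $\gamma$ fraction of the clauses.

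For suitable constants $b_0$ and $\gamma>0$, this problem is NP-hard [20, 21]. Randomized Gap-ETH [22, 15], combined with the linear-size reductions of [20, 21], implies that it has no $O(2^{cN})$-time randomized algorithm for some $c>0$.

Say that an algorithm *succeeds* at a node if, with probability at least $1/2$, it returns at most $k$ edits whose risk there is within $\gamma$ of the optimum.

**Theorem 4.1.** There are fixed mean-aggregation networks with piecewise linear layers for which the following hold, with $p=1$.

(a) **The exponent is optimal.** Take depth two, feature edits only, and graphs whose degrees are all within a constant factor of $d$. Under Gap-ETH, no algorithm succeeds at more than two thirds of the nodes in time $2^{o(k/d)}\mathrm{poly}(n)$. For any $g(n)\to\infty$, none does so in polynomial time for all $k\le g(n)\,d\log_2n$.

(b) **Exceptional nodes are necessary.** With depth two and feature edits only, succeeding at a prescribed node $v$ is NP-hard even for $k\le3d_v$. Under Gap-ETH it takes time $2^{\Omega(k)}$.

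(c) **Admissibility is necessary.** Take depth three and allow edge deletions with no admissibility condition. Then succeeding at more than five sixths of the nodes $v$ is NP-hard, even for $k\le4d_v$.

*Proof.* Color the variables with $2b_0+1$ colors so that the variables of each clause have distinct colors.

A *variable node* of color $a$ has one edit, which changes its feature $y_a$ from 0 to 1. All other $y$-features are 0. A *clause node* has immutable bits $s_a^+$ and $s_a^-$, which record whether its clause has a positive or a negative literal of color $a$. These bits are 0 at other nodes. We suppress the constant rescaling of features.

Let $\bar y_a$ be the neighborhood mean of $y_a$. The first layer computes
$$
\theta=\min\Big(1,\ \max_a\max\big(0,\ 4\bar y_a+s_a^+-1,\ s_a^--4\bar y_a\big)\Big).
$$
The second layer outputs the risk $1-\bar\theta$, where $\bar\theta$ is the neighborhood mean of $\theta$.

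**(a)** Let $d=\ell M$ for an integer $\ell\ge1$. Create a cluster of $d$ variable nodes for each variable. Create $N$ groups, each containing $d$ *target nodes* and $\ell$ copies of every clause node. Within each group, join every target to every clause node. Join each clause node to the whole clusters of its three variables.

There are $n=3Nd$ nodes, and a third of them are targets. Targets have degree $d$, and clause nodes have degree $4d$. Variable nodes have degree between $N\ell$ and $b_0N\ell$, which is $\Theta(d)$. Set $k=Nd$, so that every set of edits is within the budget.

Let $\xi_i$ be the edited fraction of cluster $i$. Give the literals of variable $i$ the values $\xi_i$ and $1-\xi_i$. A clause node sees the mean $\xi_i/4$ in the color of each of its variables $i$. So its $\theta$ is the largest value of one of its literals.

Let $\mathrm{val}(\xi)$ be the average of these maxima over the clauses. Every target has risk $1-\mathrm{val}(\xi)$. The function $\mathrm{val}$ is convex, so it attains its maximum at a Boolean point. The optimal risk is therefore 0 for a satisfiable formula, and it exceeds $\gamma$ in the other case.

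An algorithm that succeeds at more than two thirds of the nodes succeeds at some target. Run it at every target, stopping at its time bound, and evaluate the results. This decides the gap problem.

Since $k/d=N$, taking $\ell=1$ proves the first claim. For the second, suppose the running time is $O(n^a)$. Take $\ell=\lceil2^{\alpha N}\rceil$ with $(a+3)\alpha<c$. For large $N$,
$$
k/d\le\alpha^{-1}\log_2n\le g(n)\log_2n .
$$
The whole procedure then takes time $O(2^{cN})$, a contradiction.

**(b)** Use one node per variable and one per clause, with each clause node joined to its three variables. Add a single target $v$ joined to all clause nodes. Clause nodes have degree four, so the computation in (a) is unchanged. Here $k=N\le3M=3d_v$.

**(c)** Start from the graph in (b), and mark its target as a *hub* with an immutable flag. Add a clique of $M$ new nodes, each joined to the hub. The clique edges are the only editable edges.

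Carry the flag through the first layer. Let the second layer output $\min(\text{flag},2\bar\theta)$, and let the third output one minus the neighborhood mean of that value.

New nodes have $\theta=0$. The second-layer value is therefore $\mathrm{val}(\xi)$ at the hub and 0 elsewhere. A new node with $j\ge1$ remaining neighbors has risk $1-\mathrm{val}(\xi)/j$.

The budget $k=N+M-1\le4d_v$ allows a new node $v$ to reach $j=1$ with any Boolean $\xi$. So its optimal risk is again the smallest possible fraction of violated clauses. New nodes make up a fraction $M/(N+2M+1)\ge1/6$ of the graph. ∎

For a normal-form network of depth one, $D(\mathbf 1_v)=d_v$ at every node. Exceptional nodes thus first become necessary at depth two.

## 5 Discussion

**Why neighborhood means suffice.** Two ideas in [1] have exact counterparts in the proof. Effects on neighborhood means add exactly across blocks once the means are frozen, even when the trained network is far from additive. Conditions on these means are also enough to guide a greedy search, provided that they cover the hidden layers as well as the raw features. The pilot supplies the right conditions.

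**Limitations.** The constant in the exponent is far too large for practical use as analyzed, and we report no experiments. On small networks, Algorithm 1 reduces to exhaustive search over the shortlist.

The guarantee is additive in the risk, so Corollary 3.5 competes with counterfactuals that have a margin. With edge edits, the output is $\beta/2$-admissible while the benchmark is $\beta$-admissible, and each node's list of possible ties must be proportional to its current degree. We do not treat attention or unnormalized sum aggregation. All statements concern the model's predictions and do not establish causal effects.

## 6 Conclusion

A simple search can give provably near-minimum counterfactuals for trained nonlinear GNNs at almost every node of every graph. Its exponential cost is governed by the ratio of the budget to the degree, and under Gap-ETH that dependence cannot be improved. It remains to determine the best dependence on the Lipschitz constant and the margin, and to test whether small pilots suffice in practice.
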